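# Which look-ahead distances improve a stopping rule? Sparse and random windows in forward improvement iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen, Irle and Lemburg (2021) defined a step of forward improvement iteration for an arbitrary set of look-ahead distances, and showed that it improves the stopping rule when this set is an initial segment of $\mathbb N$. We study all families of deterministic or random distances that include the distance 1. Such a family improves the rule in every problem if and only if its closed convex hull contains the residual lifetime law of each member. Any other family can be arbitrarily slower than the distance 1 alone. For non-negative payoffs and fixed $\varepsilon\le 1/2$, we also determine for every family, up to powers of $\log N$, the worst-case number of steps needed to secure the fraction $1-\varepsilon$ of what the optimal rule earns before time $N$. With $d$ distances, the same in each step, the best exponent of $N$ is $1/d$ for improving families and $1/(2d-1)$ for unrestricted ones. For the window $\{1,\dots,d\}$ it is 1.

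## 1 Introduction

Let $Z$ be a Markov chain with payoff $g$ and state-dependent discount factor $\alpha$. The stopping problem
$$\sup_\tau E_z\Big[\Big(\prod_{i=0}^{\tau-1}\alpha(Z_i)\Big)g(Z_\tau)\Big]$$
can be solved by the forward improvement iteration of Irle (2006), which shrinks a candidate stopping set $B$. A state is deleted if it pays to wait one period and then stop on entering $B$. Christensen, Irle and Lemburg (2021) replace "one period" by "$l$ periods for some $l\in D$". They note that general sets $D$ can be of interest in computations, but their improvement inequality (Proposition 3.1 there) covers only initial segments of $\mathbb N$.

We ask which look-ahead distances improve the rule, and how $d$ comparisons per step are best spent. It is natural to admit random distances that are independent of the chain. The algorithm remains deterministic, since it uses only expectations.

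No deterministic set with a gap is improving in every problem. For example, adding the distance 3 to the distance 1 can turn three iterations into arbitrarily many. Geometrically distributed distances, however, always improve the rule, whatever their means. In the worst case over horizon $N$, and up to logarithms, $d$ of them need $N^{1/d}$ iterations, where a window of length $d$ needs $N/d$. No improving family of size $d$ has a better exponent, but some non-improving families do.

### 1.1 Related literature

Miclo and Villeneuve (2021) treat the one-step algorithm in continuous time. Windows of consecutive dates appear in Kolodko and Schoenmakers (2006), whose iteration is exact after at most as many steps as there are exercise dates, and for an infinite horizon in Dekker et al. (2023).

For Markov decision processes, Efroni et al. (2018a) show that a look-ahead of depth $h$ divides the usual iteration bound by $h$. They also introduce a geometrically weighted look-ahead. Their improvement step solves a control problem, whereas each comparison here is linear. Efroni et al. (2018b) determine the step sizes for which mixing with such a greedy policy always improves.

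Error bounds of order $1/m$ after $m$ steps are known for other schemes, see Chen and Goldberg (2018) for bounded payoffs and Wang and Zhou (2026) for diffusions with smooth payoffs. Our lower bounds concern forward improvement iteration only.

Three ideas are borrowed. The connection between invariant polytopes of lifetime laws and phase-type distributions is due to O'Cinneide (1990, 1991). Proposition 3.2 uses the device from Garsia's (1965) proof of the maximal ergodic theorem. Randomizing over dyadic time scales, as in the appendix, is familiar from online prediction, see Drucker (2013).

### 1.2 Structure of the paper

Section 2 states the three main theorems. Section 3 characterizes the improving families, Section 4 counts the iterations of an arbitrary family, and Section 5 optimizes this count. Section 6 expresses the result in terms of linear systems. A combinatorial lemma is proved in the appendix.

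## 2 Setting and main results

Let $(Z_t)_{t\in\mathbb N_0}$ be a time-homogeneous Markov chain on a countable set $S$, and let $g:S\to\mathbb R$ and $\alpha:S\to[0,1]$. Put
$$A_t=\prod_{i<t}\alpha(Z_i),\qquad X_t=A_tg(Z_t).$$
We assume throughout that, for each $z$, $E_z\sup_t|X_t|<\infty$ and $X_\infty=\lim_tX_t$ exists $P_z$-a.s. Stopping at a finite time is permitted in a given set $B^0\subseteq S$. We call these data a *problem*, and write $v$ for its value function and $F=\{z\in B^0:g(z)=v(z)\}$. For $B\subseteq S$ let
$$\tau_l(B)=\inf\{t\ge l:Z_t\in B\},\qquad h_B(z)=E_zX_{\tau_0(B)},\qquad \Psi f(z)=E_z[\alpha(z)f(Z_1)].$$
By the Markov property, $\Psi^lh_B(z)=E_zX_{\tau_l(B)}$.

A *family* is a set $\mathcal D$ of probability laws on $\mathbb N=\{1,2,\dots\}$ that contains the point mass $\delta_1$. It is *deterministic* if $\mathcal D=\{\delta_l:l\in D\}$ for some $D\subseteq\mathbb N$. With $\Psi^\mu=\sum_l\mu(l)\Psi^l$, define
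$$B^{*\mathcal D}=\{z\in B:\ g(z)\ge\Psi^\mu h_B(z)\text{ for all }\mu\in\mathcal D\},$$
$$B^{m+1}=(B^m)^{*\mathcal D},\qquad u_m=h_{B^m}.$$
Since $\Psi^\mu u_m\le v$, every $B^m$ contains $F$.

We write $C^m$ for the classical iterates, which belong to $\mathcal D=\{\delta_1\}$ and $C^0=B^0$. The entrance time of $\bigcap_mC^m$ is optimal by Christensen, Irle and Lemburg (2021, Theorem 2.2). Hence this intersection is $F$, and $\tau^*=\tau_0(F)$ is optimal.

Call $\mathcal D$ *improving* if $h_{B^{*\mathcal D}}\ge h_B$ for every problem and every $B\subseteq S$. Write $\bar\mu(x)=\sum_{l>x}\mu(l)$. For $\mu\ne\delta_1$, the *residual law* is $\mu^+(l)=\mu(l+1)/\bar\mu(1)$, $l\in\mathbb N$.

**Theorem 2.1.** *For a family $\mathcal D$ the following are equivalent.*

*(a) $\mathcal D$ is improving.*

*(b) $B^m\subseteq C^m$ for every problem and every $m$.*

*(c) For each $\mu\in\mathcal D\setminus\{\delta_1\}$, the law $\mu^+$ lies in the total variation closure of the convex hull of $\mathcal D$.*

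*If they fail, then for every $k$ there is a finite problem with $B^0=S$ and $C^3=F$, but $B^k\neq F$.*

*A deterministic family is improving if and only if $D$ is an initial segment of $\mathbb N$. A finite family $\{\mu_1,\dots,\mu_d\}$ is improving if and only if there is a substochastic $d\times d$ matrix $R$ with*
$$\bar\mu_i(l)=(R^l\mathbf 1)_i\qquad\text{for all }i\text{ and all }l\ge0.\tag{1}$$

Condition (1) says that the $\mu_i$ are the lifetime laws of a single killed $d$-state chain, one for each initial state.

We turn to speed. For an integer $N\ge2$, let $M_\varepsilon(\mathcal D,N)$ be the least $M\in\mathbb N_0$ such that
$$u_m(z)\ge(1-\varepsilon)\,E_z[X_{\tau^*};\ \tau^*<N]\tag{2}$$
for every problem with $g\ge0$, every $z$ and every $m\ge M$. Put $e_N(\mu)=\sum_l(l\wedge N)\mu(l)$ and
$$\Gamma_N(\mathcal D)=\max_{x\in\{1,\dots,N\}}\ \min\Big\{\frac Nx,\ \inf_{\mu\in\mathcal D}\frac{x+e_N(\mu)}{x\,\bar\mu(x)}\Big\},\tag{3}$$
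where division by zero gives $\infty$. Then $1\le\Gamma_N(\mathcal D)\le N$. The last quotient is small when $\mu$ is likely to exceed $x$ without being much longer on average.

**Theorem 2.2.** *For every family $\mathcal D$, every $N\ge2$ and every $\varepsilon\in(0,1/2]$,*
$$\Big\lfloor\frac{\Gamma_N(\mathcal D)}{160}\Big\rfloor\ \le\ M_\varepsilon(\mathcal D,N)\ \le\ \frac{70}{\varepsilon}\,\Gamma_N(\mathcal D)\,\lceil\log_2N\rceil^4\ln\frac{2N}{\varepsilon}.$$

We do not claim that the logarithmic factors are optimal.

**Theorem 2.3.** *Fix $d\ge1$ and $\varepsilon\in(0,1/2]$. In each class below, the minimum of $M_\varepsilon(\mathcal D,N)$ over families with at most $d$ members has the stated order as $N\to\infty$, up to constant factors and powers of $\log N$.*

| | improving | not necessarily improving |
|---|---|---|
| deterministic distances | $N$ | $N^{1/d}$ |
| arbitrary laws | $N^{1/d}$ | $N^{1/(2d-1)}$ |

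## 3 One-step improvement

A small example shows what a gap in $D$ can do.

**Example 3.1.** Let $\alpha\equiv1$, $B^0=S$ and $k\ge3$. The chain moves deterministically along a path with payoffs
$$1,0,0,2,0,0,3,\dots,k-1,0,0,k,$$
and the last state is absorbing. The classical iteration deletes the second zero of each pair, then the first zeros, and then the states with payoffs $1,\dots,k-1$. Thus $C^3=F$.

With $D=\{1,3\}$, the first step leaves only the last state and the first zero of each of the first $k-2$ pairs. The value at the initial state drops from 1 to 0. The remaining zeros disappear one at a time, so $k-1$ steps are needed in all.

**Proposition 3.2.** *Under condition (c), for every problem and every $B\subseteq S$,*
$$h_{B^{*\mathcal D}}\ \ge\ w:=\max\Big\{h_B,\ \sup_{\mu\in\mathcal D}\Psi^\mu h_B\Big\}.$$

*Proof.* Write $h=h_B$ and $B'=B^{*\mathcal D}$. For each $z$, the sequence $\Psi^lh(z)$ is bounded in absolute value by $E_z\sup_t|X_t|$. Hence (c) gives $\Psi^{\mu^+}h\le w$, and
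$$\Psi^\mu h=\Psi\big(\mu(1)h+\bar\mu(1)\Psi^{\mu^+}h\big)\le\Psi w\qquad(\mu\in\mathcal D),$$
where the second term is absent for $\mu=\delta_1$.

Outside $B$ we have $h=\Psi h$. On $B\setminus B'$ we have $h=g<\Psi^\mu h$ for some $\mu\in\mathcal D$. So $w=\sup_\mu\Psi^\mu h\le\Psi w$ outside $B'$, while $w=g$ on $B'$.

Let $\tau=\tau_0(B')$. Iterating the inequality and using $w(y)\le E_y\sup_sX_s$, we obtain
$$\begin{aligned}w(z)&\le E_z[X_\tau;\tau\le t]+E_z[A_tw(Z_t);\tau>t]\\&\le E_z[X_\tau;\tau\le t]+E_z\big[\sup_{s\ge t}X_s;\tau>t\big].\end{aligned}$$
By dominated convergence the right side tends to $E_zX_\tau$. ∎

The next construction extends Example 3.1 to every family that violates (c).

**Proposition 3.3.** *Suppose (c) fails, and let $k\ge3$. There is a finite problem with $B^0=S$ in which $C^3=F$, $B^k\ne F$, and $u_1<u_0$ at some state.*

*Proof.* (1) *A separating function.* Choose $\mu\in\mathcal D$ such that $\lambda=\mu^+$ is outside the closed convex hull. By Scheffé's lemma, $\lambda$ is also outside the closure of the convex hull in the product topology of $\mathbb R^{\mathbb N}$. It can therefore be strictly separated from the hull by a finitely supported function. After an affine change we get an eventually constant $f:\mathbb N\to\mathbb R$ with
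$$\sum_l\lambda(l)f(l)\ge2,\qquad \sum_l\nu(l)f(l)\le0\quad(\nu\in\mathcal D).\tag{4}$$
In particular $f(1)\le0$ and $\max f\ge2$. Write $f=(p+q)/2$, where
$$p(l)=1-2^{-l}+2\sum_{i<l}|f(i+1)-f(i)|.$$
Then $p$ is positive and strictly increasing, $q$ is decreasing, and $|p|,|q|\le b$ for some $b\ge2$. Put $K=2b/\bar\mu(1)$ and $Q=bK^k$. Choose $\ell$ so large that $f$ is constant from $\ell$ on and $4Q\bar\lambda(\ell)\le1$.

(2) *The problem.* Let $\alpha\equiv1$. The states are $y_i,r_{i,l},s_{i,l}$ for $1\le i\le k$ and $1\le l\le\ell$, together with an absorbing state $\dagger=y_{k+1}$. From $y_i$, $i\le k$, the chain follows each of the two paths
$$r_{i,1}\to\dots\to r_{i,\ell}\to y_{i+1},\qquad s_{i,1}\to\dots\to s_{i,\ell}\to\dagger$$
with probability $1/2$. The payoffs are
$$g(y_i)=0\ \ (i\le k),\qquad g(r_{i,l})=K^ip(l),\qquad g(s_{i,l})=K^iq(l),\qquad g(\dagger)=-3Q.$$
The states $s_{i,l}$, $r_{k,\ell}$ and $\dagger$ lie in $F$, since no larger payoff follows them. For $i\le k$ and every $B$,
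$$\Psi^lg(y_i)=K^if(l)\quad(l\le\ell),\qquad -3Q\le\Psi^lh_B(y_i)\le-Q\le K^if(l)\quad(l>\ell).\tag{5}$$
The second part holds because after time $\ell$ the chain is at $\dagger$ with probability at least $1/2$.

(3) *The classical iteration.* The first step deletes exactly the states $r_{i,l}$ with $l<\ell$. The second deletes exactly $y_1,\dots,y_k$, because
$$\Psi h_{C^1}(y_i)=K^i\,\frac{p(\ell)+q(1)}2\ge K^i\max f\ge2K^i.$$
The third deletes $r_{i,\ell}$ for $i<k$, because $h_{C^2}(y_{i+1})\ge2K^{i+1}>bK^i$. Hence $C^3=F$.

(4) *The iteration with $\mathcal D$.* By (4) and (5), $y_1,\dots,y_k\in B^1$. The states $r_{i,l}$ with $l<\ell$ are again deleted in the first step. So is $r_{i,\ell}$ for $i<k$, since
$$\Psi^\mu g(r_{i,\ell})=\bar\mu(1)\Psi^\lambda g(y_{i+1})\ge\bar\mu(1)\big(2K^{i+1}-4Q\bar\lambda(\ell)\big)\ge2bK^i.$$
In particular $u_1(r_{1,\ell})=0<u_0(r_{1,\ell})$.

Now let $m\ge1$, $i<k$ and $y_i,y_{i+1}\in B^m$. Then $u_m(r_{i,l})=0<g(r_{i,l})$ and $u_m(s_{i,l})=g(s_{i,l})$ for all $l\le\ell$. By (5), $\Psi^lu_m(y_i)\le K^if(l)$ for every $l$, so $y_i\in B^{m+1}$ by (4). Induction gives $y_1,\dots,y_{k+1-m}\in B^m$ for $1\le m\le k$. Thus $y_1\in B^k\setminus F$. ∎

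*Proof of Theorem 2.1.* Proposition 3.2 shows that (c) implies (a). Proposition 3.3 shows that (b) implies (c), and it supplies the slow problems.

Assume (a). Then $u_m\ge u_0=g$ on $B^0$. Suppose $B^m\subseteq C^m$ and put $\sigma=\tau_0(C^m)$. The strong Markov property gives
$$u_m(z)=E_z[A_\sigma u_m(Z_\sigma);\sigma<\infty]+E_z[X_\infty;\sigma=\infty]\ge h_{C^m}(z).$$
On $B^{m+1}$ we therefore have $g\ge\Psi u_m\ge\Psi h_{C^m}$, so $B^{m+1}\subseteq C^{m+1}$. This proves (b).

For a deterministic family, $\delta_l^+=\delta_{l-1}$ lies in the closed convex hull exactly when $l-1\in D$.

For a finite family the convex hull is closed. If $\mu_i^+=\sum_jc_{ij}\mu_j$ is a convex combination, set $R_{ij}=\bar\mu_i(1)c_{ij}$, with a zero row for $\delta_1$. Then $\bar\mu_i(l+1)=\sum_jR_{ij}\bar\mu_j(l)$, which is (1). Conversely, (1) yields $\mu_i^+=\sum_jR_{ij}\mu_j/\bar\mu_i(1)$ for $\mu_i\neq\delta_1$, and this is a convex combination. ∎

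## 4 Proof of Theorem 2.2

Write $\Gamma=\Gamma_N(\mathcal D)$.

(1) *The lower bound.* Let $x$ attain the maximum in (3) and put $k=\lfloor\Gamma/160\rfloor$. We may assume $k\ge1$. Let $c=kx$, so that $c\le N/160$, and let $\beta=1-1/N$.

The chain runs around the cycle $0,1,\dots,c-1$. In each period it advances with probability $\beta$ and otherwise exits. An exit from $c-1$ leads to a prize state with payoff $1+40c$. Any other exit leads to a state with payoff 1. Both exit states are absorbing and have $\alpha=0$. On the cycle $\alpha=1$, and the payoff is 2 at $0,x,\dots,(k-1)x$ and 0 elsewhere. Take $B^0=S$, and let $\zeta$ be the entrance time of the exit states.

From any point of the cycle, there are at least $N/(2c)$ times before $N$ at which the prize state can be entered. Each has probability at least $\beta^N/N\ge1/(4N)$. Hence $E_z[X_\zeta;\zeta<N]\ge5$ on the cycle. In particular $F$ consists of the exit states, and $\tau^*=\zeta$.

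Let $y=jx$ with $0\le j\le k-2$, and suppose that $0,y,y+x\in B^m$. We claim that
$$\Psi^lu_m(y)\le\beta^{l-1}+\beta^x+\frac{40c}{N}\mathbf 1_{\{l>x\}}.\tag{6}$$
For $l\le x$ this follows from $X_{\tau_l(B^m)}\le\mathbf 1_{\{\zeta\ge l\}}+\mathbf 1_{\{\zeta>x\}}$. For $l>x$, the payoff is at most $2\cdot\mathbf 1_{\{\zeta\ge l\}}$, plus $40c$ if the prize is collected. Since $0\in B^m$, the prize can be collected only by exiting at the first visit to $c-1$ from time $l-1$ on. This has probability at most $1/N$. As $\beta^{l-1}\le\beta^x$, (6) follows.

We have $\beta^t\le1-(t\wedge N)/(2N)$ and $((l-1)\wedge N)+x\ge((l\wedge N)+x)/2$. Averaging (6) therefore gives, for every $\mu\in\mathcal D$,
$$\Psi^\mu u_m(y)\le2-\frac{x+e_N(\mu)}{4N}+\frac{40k\,x\bar\mu(x)}{N}\le2,$$
because $x\bar\mu(x)\le(x+e_N(\mu))/\Gamma$. So $y\in B^{m+1}$.

By induction, $0,x,\dots,(k-1-m)x\in B^m$ for $m\le k-1$. Thus $u_{k-1}(0)=2<5(1-\varepsilon)$, and $M_\varepsilon(\mathcal D,N)\ge k$.

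(2) *The upper bound.* We postpone $\tau_0(B^m)$ repeatedly, never increasing its expected payoff, until it equals $\tau^*$ with high probability. This argument does not require $\mathcal D$ to be improving.

Fix a problem with $g\ge0$ and an integer $m$ as in Lemma A.1. For $t<N$ let
$$a_t=\max\{i\le m:Z_t\in B^i\},$$
with $a_t=-1$ if $Z_t\notin B^0$. The lemma provides laws $\nu_t$ in the convex hull of $\mathcal D$ that depend only on $a_0,\dots,a_t$. Let $U_0,\dots,U_{N-1}$ be independent uniform variables on $(0,1)$, independent of $Z$, and let $L_t$ be the $U_t$-quantile of $\nu_t$. Define $\sigma_0=\tau_0(B^m)$ and
$$\sigma_{i+1}=\begin{cases}\tau_{t+L_t}(B^{a_t-1})&\text{if }\sigma_i=t<N\text{ and }Z_t\in B^1\setminus F,\\ \sigma_i&\text{otherwise.}\end{cases}$$

For fixed $t$, the event in the first line is determined by $Z_0,\dots,Z_t,U_0,\dots,U_{t-1}$. On this event, the conditional expectation of $X_{\sigma_{i+1}}$ given these variables is
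$$A_t\,\Psi^{\nu_t}u_{a_t-1}(Z_t)\le A_tg(Z_t)=X_{\sigma_i},$$
because $Z_t\in(B^{a_t-1})^{*\mathcal D}$. Hence $u_m(z)=E_zX_{\sigma_0}\ge E_zX_{\sigma_N}$.

Until the recursion halts, the $\sigma_i<N$ are the successive times at which the observer of the appendix is called. Suppose that $\tau^*=T<N$, that she is awake at $T$, and that her thresholds up to $T$ are positive. Since $a_T=m$, she is called at $T$. All earlier calls occur in $B^1\setminus F$. Therefore $\sigma_N=T$.

Conditionally on the whole path of $Z$, Lemma A.1 now shows that $\sigma_N=\tau^*$ with probability at least $1-\varepsilon$ on $\{\tau^*<N\}$. As $X\ge0$, this proves (2). Rounding up the lemma's bound on $m$ gives the stated estimate. ∎

## 5 Proof of Theorem 2.3

By Theorem 2.2 it suffices to estimate $\Gamma=\Gamma_N(\mathcal D)$. Below, "the quotient" means $(x+e_N(\mu))/(x\bar\mu(x))$.

(1) *Deterministic families.* Let $D_N=(D\cap[1,N])\cup\{N\}$, and let $r$ be the largest ratio of consecutive elements of $D_N$. For $x<N$, let $l(x)$ be the least element of $D_N$ above $x$. The minimum in (3) lies between $l(x)/x$ and $1+l(x)/x$, and for $x=N$ it equals 1. Hence
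$$r\le\Gamma\le r+1.$$
For initial segments with at most $d\le N$ elements we have $r\ge N/d$, and $D=\{1,\dots,d\}$ gives $r\le\max\{2,N/d\}$.

For general $|D|\le d$ there are at most $d$ ratios, with product $N$, so $r\ge N^{1/d}$. The set $\{1,K,\dots,K^{d-1}\}$ with $K=\lceil N^{1/d}\rceil$ has $r\le K$.

(2) *Improving families, construction.* Let $\gamma_\kappa$ be the geometric law with mean $\kappa\ge1$, so that $\bar\gamma_\kappa(x)=(1-1/\kappa)^x$. Then $\gamma_1=\delta_1$, and $\gamma_\kappa^+=\gamma_\kappa$ for $\kappa>1$. For real $K>1$ with $K^d\ge N$, the family $\{\gamma_{K^j}:0\le j<d\}$ is therefore improving. It satisfies
$$\Gamma\le6K.\tag{7}$$
Indeed, if $2x>K^{d-1}$, then $N/x<2K$. Otherwise some mean $\kappa=K^j$ lies in $[2x,2Kx)$. Then $\bar\gamma_\kappa(x)\ge1/2$, and the quotient is at most $2+4K$. Take $K=N^{1/d}$.

(3) *Improving families, lower bound.* Represent $\mathcal D$ by a killed chain as in (1), and let $t_i$ be the least median of $\mu_i$. One $t_i$ equals 1. So the set $\{t_i\wedge N\}_i\cup\{N\}$ has consecutive elements $s<b$ with $b/s\ge N^{1/d}$. Every state of the killed chain is either *fast*, meaning $t_i\le s$, or *slow*, meaning $t_i\ge b$.

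Put $n=\lceil\log_2N\rceil$ and $x=ns$. Start the killed chain at $i$, and let $\pi$ be the probability that it is in a slow state at one of the times $0,s,\dots,(n-1)s$. From a fast state it is killed within $s$ periods with probability at least $1/2$, so $\bar\mu_i(x)\le\pi+2^{-n}$. From a slow state its lifetime is at least $b$ with probability at least $1/2$, so $e_N(\mu_i)\ge\pi b/2$. Consequently
$$\bar\mu_i(x)\le\frac{2e_N(\mu_i)}b+\frac1N\le\frac{2(e_N(\mu_i)+x)}b.$$
If $x\le N$, then (3) gives $\Gamma\ge b/(2x)$. If $x>N$, the same inequality follows from $\Gamma\ge1$. Hence $\Gamma\ge N^{1/d}/(2n)$.

(4) *Arbitrary families, construction.* Let $K=\lceil N^{1/(2d-1)}\rceil$. Use $\delta_1$ and the laws
$$\mu_j=\Big(1-\frac1K\Big)\delta_{K^{2j-1}}+\frac1K\,\delta_{K^{2j}},\qquad1\le j<d.$$
The mean of $\mu_j$ is at most $2K^{2j-1}$. For $K^{2j-2}\le x<K^{2j-1}$ we have $\bar\mu_j(x)=1$, and the quotient is at most $1+2K$. For $K^{2j-1}\le x<K^{2j}$ we have $\bar\mu_j(x)=1/K$, and it is at most $3K$. Each $\mu_j$ thus serves two time scales. For $x\ge K^{2d-2}$ we have $N/x\le K$. So $\Gamma\le3K$.

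(5) *Arbitrary families, lower bound.* For each integer $1\le x<N/\Gamma$, some $\mu\in\mathcal D\setminus\{\delta_1\}$ satisfies $x+e_N(\mu)\le\Gamma x\bar\mu(x)$. Since $x\bar\mu(x)\le\min\{x,e_N(\mu)\}$, this implies
$$e_N(\mu)/\Gamma\le x\le\Gamma e_N(\mu).$$
The real interval $[1,N/\Gamma)$ is therefore covered by at most $d-1$ intervals $[e_N(\mu)/\Gamma,\,2\Gamma e_N(\mu)]$. Comparing logarithmic lengths gives $N/\Gamma\le(2\Gamma^2)^{d-1}$. Hence $\Gamma\ge\frac12N^{1/(2d-1)}$. ∎

## 6 Finite state space

Let $S$ be finite, $0\le g\le1$, and $\alpha\le1-1/H$ for an integer $H\ge2$. Then $u_m$ is the unique solution of the linear equations $u=g$ on $B^m$ and $u=\Psi u$ elsewhere. A geometric comparison needs one more linear system, since
$$\Psi^{\gamma_\kappa}u_m=\frac1\kappa\Big(I-\big(1-\tfrac1\kappa\big)\Psi\Big)^{-1}\Psi u_m.$$
Its matrix does not depend on $m$, so it can be factorized once.

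**Corollary 6.1.** *Under these assumptions, let $\varepsilon\in(0,1/2]$ and $N=\lceil H\ln(1/\varepsilon)\rceil+1$. Use the geometric laws with means $2^j$, $0\le j<\lceil\log_2N\rceil$. Then the values $u_m$ increase in $m$, and $B^m\subseteq C^m$ for all $m$. Moreover, $u_m\ge v-2\varepsilon$ is reached after solving $O(\varepsilon^{-1}\log^6(H/\varepsilon))$ linear systems of size $|S|$, with an absolute implied constant.*

*Proof.* The family is improving, and $\Gamma_N\le12$ by (7). Each step needs at most $\lceil\log_2N\rceil$ systems. Also $E_z[X_{\tau^*};\tau^*\ge N]\le(1-1/H)^N\le\varepsilon$. Apply Theorems 2.1 and 2.2. ∎

For comparison, consecutive windows may need $H$ comparisons in total, even if their length varies between steps. Take the deterministic path $0,\dots,H$, absorbed at $H$, with $B^0=S$, $\alpha\equiv1-1/H$ and $g=\mathbf 1_{\{H\}}$. Then $v(0)\ge1/4$. A step with window $k$ deletes at most $k$ states, so $u_m(0)=0$ until the window lengths add up to $H$.

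## Appendix A: A lemma on postponement

Let $a_0,\dots,a_{N-1}$ be integers, called *labels*, and let $L_0,\dots,L_{N-1}\in\mathbb N$. An observer starts awake with threshold $\theta_0=m$. She is *called* at time $t$ if she is awake and $a_t\ge\theta_t$. In that case $\theta_{t+1}=a_t-1$, and she sleeps at the times $t+1,\dots,t+L_t-1$. If she is not called, $\theta_{t+1}=\theta_t$.

Sleeping protects her threshold from being pulled down one unit at a time. The lemma shows that a little sleep suffices.

**Lemma A.1.** *Let $N\ge2$, $\varepsilon\in(0,1/2]$, $n=\lceil\log_2N\rceil$ and $\Gamma=\Gamma_N(\mathcal D)$. Let $m\ge68\,n^4\Gamma\varepsilon^{-1}\ln(2N/\varepsilon)$ be an integer. One can choose laws $\nu_t$ in the convex hull of $\mathcal D$, depending only on $a_0,\dots,a_t$, with the following property. For every fixed label sequence, if the $L_t$ are independent with laws $\nu_t$, then for every $T<N$*
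$$P(\text{awake at }T,\text{ and }\theta_t\ge1\text{ for all }t\le T)\ge1-\varepsilon.$$

*Proof.* (1) *The laws.* Let $\Lambda=2^J$ be the least power of two with $\Lambda\ge N/\Gamma$, so that $0\le J\le n$. For $0\le j<J$ we have $N/2^j>\Gamma$. By (3) there is $\mu_j\in\mathcal D$ with $2^j+e_N(\mu_j)\le2\Gamma\,2^j\bar\mu_j(2^j)$. Put
$$p_j=\frac{\varepsilon}{4n^2}\cdot\frac{2^j}{2^j+e_N(\mu_j)},\qquad\text{so that}\qquad p_j\bar\mu_j(2^j)\ge\frac{\varepsilon}{8n^2\Gamma}.\tag{8}$$

A dyadic interval is a set $\{i2^j,\dots,(i+1)2^j-1\}$ with $i,j\ge0$. For $j<J$, consider each dyadic interval of length $2^{j+1}$, with left half $I'$ and right half $I''$. For each $i\in\{1,\dots,n\}$, give a *$j$-mark* to the first time $t<N$ in $I''$ with
$$a_t=\max_{s\in I'}a_s-i,$$
if there is one. Let $\nu_t$ be the mixture that gives weight $p_j$ to $\mu_j$ whenever $t$ has a $j$-mark, and the remaining weight to $\delta_1$. This is possible because $\sum_jp_j\le1$. The law $\nu_t$ depends only on $a_0,\dots,a_t$.

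(2) *Sleep is rare.* Fix $T<N$. A dyadic interval of length $2^j$ carries at most $n$ $j$-marks. Number these intervals backwards, starting with 0 for the one containing $T$. A time $t$ in interval number $r+1$ satisfies $r2^j\le T-t<N$. Hence
$$\sum_{\substack{t<T\\ t\ j\text{-marked}}}\bar\mu_j(T-t)\le n\Big(2+\sum_{r\ge1,\ r2^j\le N}\bar\mu_j(r2^j)\Big)\le n\Big(2+\frac{e_N(\mu_j)}{2^j}\Big).$$
Multiplying by $p_j$ and summing over $j$ gives
$$P(\text{asleep at }T)\le\sum_{t<T}\bar\nu_t(T-t)\le\varepsilon/2.\tag{9}$$

For integers $k\ge1$ and $y$, let
$$\phi_k(y)=\max\{P(\theta_T\le y):0\le T<N\wedge k\Lambda\},$$
and put $\phi_0=0$. If the observer is asleep at $t$ with $\theta_t<i$, then she was called at some $s<t$ with $\theta_s\le a_s\le i$ and $L_s>t-s$. Since $L_s$ is independent of $\theta_s$, (9) gives
$$P(\text{asleep at }t,\ \theta_t<i)\le\tfrac12\phi_k(i)\qquad(t<N\wedge k\Lambda).\tag{10}$$

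(3) *A recursion.* Let $W=n^2+n+2$ and $\rho=1-\varepsilon/(16n^2\Gamma)$. We show that
$$\phi_k(y)\le\max\{\phi_{k-1}(y+W),\ \rho\,\phi_k(y+W)\}\qquad(k\ge1,\ y+W\le m).\tag{11}$$
Fix $T<N\wedge k\Lambda$ and put $G=\{\theta_T\le y\}$. Let $s_i$ be the last time before $T$ with label at least $i$, or $-1$ if there is none. After $s_i$, an observer with threshold at least $i$ is not called before $T$. Thus
$$G\subseteq\{\theta_t<i\}\qquad(i>y,\ s_i<t\le T).\tag{12}$$
If $s_{y+W}=-1$, then $G$ is empty by (12) with $t=0$. Otherwise there are three cases.

*Case 1: $s_i=s_{i+1}=:s$ for some $i$ with $y<i<y+W$.* An observer who is awake at $s$ has $\theta_{s+1}\ge a_s-1\ge i$. By (12), on $G$ she is asleep at $s$ with $\theta_s<i$. So (10) gives $P(G)\le\frac12\phi_k(i)\le\rho\,\phi_k(y+W)$.

*Case 2: $s_{y+W}+1<(k-1)\Lambda$.* Apply (12) with $i=y+W$ and $t=s_{y+W}+1$. This gives $P(G)\le\phi_{k-1}(y+W)$.

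*Case 3: neither of these holds.* Then $s_{y+W}<s_{y+W-1}<\dots<s_{y+1}$, and $a_{s_i}=i$ for $y<i<y+W$. These $W-1=n(n+1)+1$ times lie in $\{s_{y+W}+1,\dots,k\Lambda-1\}$. This set is a final segment of a dyadic interval of length $\Lambda$, so it is a union of at most $n$ dyadic intervals. One of them, say $V$, contains at least $n+2$ of the times.

Let $r_0<\dots<r_{n+1}$ be the first $n+2$ of these times in $V$. Their labels are $b,b-1,\dots,b-n-1$ for some $b<y+W$. No time in $V$ before $T$ has a label above $b$, since $s_{b+1}$ precedes $V$.

For $1\le i\le n+1$, let $I_i\subseteq V$ be the smallest dyadic interval containing $r_0$ and $r_i$. These intervals are nested, and their lengths lie in $\{2,4,\dots,2^n\}$. So there is a least $i\le n$ with $I_i=I_{i+1}$. Let $I'$ and $I''$ be the halves of this interval, each of length $2^j$. Then $j<J$ and $r_i,r_{i+1}\in I''$. Also $r_0\in I'$, and $r_{i-1}\in I'$ by the minimality of $i$.

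The largest label in $I'$ is $b$. Hence $I''$ contains a $j$-marked time $t\le r_i$ with label $c=b-i$. We have
$$s_{c+1}=r_{i-1}<t,\qquad s_{c-1}=r_{i+1}<t+2^j,\qquad y<c-1<c+1\le y+W.$$
By (12), $G\subseteq\{\theta_t\le c\}$. Suppose that $\theta_t\le c$, that the observer is awake at $t$, and that $L_t>2^j$. Then she is called at $t$, takes the threshold $c-1$, and is not called again before $T$. So $G$ does not occur.

Put $\pi=\bar\nu_t(2^j)$. By the independence of $L_t$ from the past and by (10),
$$\begin{aligned}P(G)&\le(1-\pi)P(\theta_t\le c)+\pi P(\text{asleep at }t,\ \theta_t\le c)\\&\le(1-\pi/2)\,\phi_k(y+W).\end{aligned}$$
By (8), $1-\pi/2\le\rho$. This proves (11).

(4) *Conclusion.* Induction on $i$ in (11) gives $\phi_k(m-iW)\le\rho^{\,i-k}$ for all $i,k\ge0$. Put $Y=n^2\Gamma\varepsilon^{-1}\ln(2N/\varepsilon)$, so that $Y\ge4\Gamma$. Take $k=\lceil\Gamma\rceil$ and $i=k+\lceil16Y\rceil\le17Y$.

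Then $k\Lambda\ge N$ and $iW\le68n^2Y\le m$. For every $t<N$ it follows that
$$P(\theta_t\le0)\le\rho^{16Y}\le\frac{\varepsilon}{2N}.$$
A union bound over $t$, together with (9), completes the proof. ∎

## References

Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

S. Christensen, A. Irle and J. P. Lemburg. Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443, 2021.

J. A. Dekker, R. J. A. Laeven, J. G. M. Schoenmakers and M. H. Vellekoop. Optimal stopping with randomly arriving stopping opportunities. arXiv:2311.11098, 2023.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one step greedy approach in reinforcement learning. arXiv:1802.03654, 2018a.

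Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Multiple-step greedy policies in online and approximate reinforcement learning. arXiv:1805.07956, 2018b.

A. M. Garsia. A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, 14:381–382, 1965.

A. Irle. A forward algorithm for solving optimal stopping problems. *Journal of Applied Probability*, 43(1):102–113, 2006.

A. Kolodko and J. Schoenmakers. Iterative construction of the optimal Bermudan stopping time. *Finance and Stochastics*, 10(1):27–49, 2006.

L. Miclo and S. Villeneuve. On the forward algorithm for stopping problems on continuous-time Markov chains. *Journal of Applied Probability*, 58(4):1043–1063, 2021.

C. A. O'Cinneide. Characterization of phase-type distributions. *Stochastic Models*, 6(1):1–57, 1990.

C. A. O'Cinneide. Phase-type distributions and invariant polytopes. *Advances in Applied Probability*, 23(3):515–535, 1991.

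Z. Wang and Z. Zhou. Increasing-cap policy iteration for multidimensional optimal stopping. arXiv:2612.36162, 2026.
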